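# A Cancellation Proof of the Inside-Outside Theorem for Case-Factor Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the inside-outside theorem of McAllester, Collins and Pereira, which yields all the marginals of a case-factor diagram (CFD) model in linear time. The usual proofs first establish what an outside value means, either as a total weight of contexts or as a partial derivative. We show that this step can be omitted. Each node of the diagram supplies one linear equation. When these equations are multiplied by the outside values and added, the intermediate terms cancel and the theorem remains.

## 1 Introduction

In this paper, we examine why the inside-outside algorithm for case-factor diagrams is correct. A CFD describes a set of truth assignments by repeatedly branching on a variable or splitting into independent parts. McAllester, Collins and Pereira [11] introduced CFDs to treat weighted context free grammars and Markov random fields of bounded tree width together. Their main inference result [11, Theorem 2] expresses the marginal of every variable through *inside values*, computed from the leaves up, and *outside values*, computed from the root down. Its proof takes ten lemmas, most of which serve to show that an outside value is the total weight of a suitably defined set of contexts.

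We prove the same theorem, for every CFD and every energy function, without interpreting the outside values. We fix a variable $z$ and consider at each node the total weight of the assignments that make $z$ true. These totals satisfy one linear equation per node. The recurrence defining the outside values says that they are multipliers which eliminate every total except the one at the root. The proof consists of writing down the equations and adding them, and it invokes no earlier result.

Several strands of earlier work bear on this argument. Goodman [7] justifies outside values in semiring parsing by decomposing derivations into inner and outer trees, much as [11] does with contexts. The shortest earlier route we know is differential. Darwiche [4] obtains marginals as derivatives of an arithmetic circuit, and Eisner [6] derives the inside-outside algorithm by backpropagation; see [1, 8] for recent accounts. This route applies to CFDs, but it delegates the top-down pass to the correctness theorem for reverse-mode differentiation [3]. The appendix compares it with ours step by step.

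Both ingredients of our proof are known. The equations at a node are the sum and product rules of Eisner's expectation semiring [5]. Li and Eisner [10] exploit their linearity to replace a semiring computation by an inside-outside computation, and Azuma, Shimbo and Matsumoto [2] develop a general algebraic account of the passage from forward to backward algorithms. These are the closest derivative-free treatments. Elimination by multipliers is the classical adjoint method, which LeCun [9] used to derive backpropagation. Our contribution is to apply this elimination directly to sums over feasible assignments, where it gives the whole theorem.

## 2 Weighted Assignments

The definitions in this section and the next are those of [11], in lighter notation. An *assignment* $\rho$ gives each Boolean variable the value 0 or 1, with finitely many 1s. We treat assignments as vectors. We write $\overline 0$ for the zero vector, $\delta_x$ for the assignment that is 1 only at $x$, and $\vee$ for coordinatewise disjunction.

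Fix an *energy function* $\Psi$ from variables to real numbers. The *weights* of a variable and of an assignment are

$$w_x = e^{-\Psi(x)}, \qquad w(\rho) = \prod_{x:\ \rho(x)=1} w_x .$$

If no variable is 1 in both $\alpha$ and $\beta$, then $\alpha\vee\beta=\alpha+\beta$ and $w(\alpha+\beta)=w(\alpha)w(\beta)$.

## 3 Case-Factor Diagrams

**Definition 1** *The CFDs are the constants $\mathsf{unit}$ and $\mathsf{empty}$ and the expressions built from them by the following two rules, where $A$ and $B$ are CFDs and $V(A)$ is the set of variables appearing in $A$.*

- *$\mathsf{case}(x,A,B)$ is a CFD if $x$ is a variable outside $V(A)\cup V(B)$.*
- *$\mathsf{factor}(A,B)$ is a CFD if $V(A)\cap V(B)=\emptyset$.*

Each CFD $N$ has a finite *feasible set* $F(N)$:

$$
\begin{aligned}
F(\mathsf{unit}) &= \{\overline 0\}, \qquad F(\mathsf{empty}) = \emptyset,\\
F(\mathsf{case}(x,A,B)) &= \{\delta_x\vee\alpha : \alpha\in F(A)\}\cup F(B),\\
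F(\mathsf{factor}(A,B)) &= \{\alpha\vee\beta : \alpha\in F(A),\ \beta\in F(B)\}.
\end{aligned}
$$

Members of $F(N)$ vanish outside $V(N)$, since this holds for the constants and is preserved by both rules. The conditions in Definition 1 therefore turn the disjunctions into sums. With $\alpha$ ranging over $F(A)$ and $\beta$ over $F(B)$, we get the following lists.

1. $F(\mathsf{case}(x,A,B))$ is listed by the assignments $\delta_x+\alpha$, of weight $w_x w(\alpha)$, and the assignments $\beta$. There are no repetitions, because the two kinds differ at $x$.

2. $F(\mathsf{factor}(A,B))$ is listed by the assignments $\alpha+\beta$, of weight $w(\alpha)w(\beta)$. There are no repetitions, because the coordinates in $V(A)$ determine $\alpha$ and those in $V(B)$ determine $\beta$.

A CFD $D$ is stored as a directed acyclic graph. Its *nodes* are the distinct subexpressions of $D$, and $|D|$ is their number. The *children* of a case or factor node are its arguments $A$ and $B$. A node is *open* if some variable appears in it, and *closed* otherwise. Every case node is open, and so is every parent of an open node.

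## 4 Marginals of CFD Models

Fix a CFD $D$. From now on, all nodes are nodes of $D$. For a node $N$ and a variable $z$, let

$$Z(N)=\sum_{\rho\in F(N)} w(\rho), \qquad Z_z(N)=\sum_{\rho\in F(N)} w(\rho)\,\rho(z).$$

In [11], $Z_z(D)$ is written $Z(D,\Psi,\emptyset[z:=1])$. When $F(D)$ is nonempty, the *CFD model* $\langle D,\Psi\rangle$ gives each $\rho\in F(D)$ the probability $w(\rho)/Z(D)$.

**Inside Values.** The *inside value* of $N$ is $Z(N)$. We have $Z(\mathsf{unit})=1$ and $Z(\mathsf{empty})=0$, and summing weights over the two lists of Section 3 gives

$$
\begin{aligned}
Z(\mathsf{case}(x,A,B)) &= w_x Z(A)+Z(B),\\
Z(\mathsf{factor}(A,B)) &= Z(A)Z(B).
\end{aligned}
\tag{1}
$$

**Outside Values.** As in [11, equation (6)], the *outside values* are defined from the root down. Set $O(D)=1$, and for each open node $C\ne D$ set

$$
\begin{aligned}
O(C) ={}& \sum_{N=\mathsf{case}(x,C,B)} O(N)\,w_x \;+ \sum_{N=\mathsf{case}(x,A,C)} O(N)\\
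&+ \sum_{N=\mathsf{factor}(C,B)} O(N)\,Z(B) \;+ \sum_{N=\mathsf{factor}(A,C)} O(N)\,Z(A).
\end{aligned}
\tag{2}
$$

Each sum runs over the nodes $N$ of the indicated form. A parent $\mathsf{case}(x,C,C)$ contributes to both of the first two sums.

**The Inside-Outside Theorem.** We can now state and prove Theorem 2 of [11].

**Theorem 1** *For every CFD $D$, energy function $\Psi$ and variable $z$,*

$$Z_z(D)=\sum_{N=\mathsf{case}(z,A,B)} O(N)\,w_z\,Z(A). \tag{3}$$

*If $F(D)$ is nonempty, then $P(z=1\mid D,\Psi)=Z_z(D)/Z(D)$.*

**Proof:** The last claim is immediate from the definition of the model. A closed node $C$ has $F(C)\subseteq\{\overline 0\}$, so $Z_z(C)=0$. In particular (3) reads $0=0$ when $D$ is closed, and we may assume that $D$ is open.

Sum $w(\rho)\rho(z)$ over the two lists of Section 3. Since $(\delta_x+\alpha)(z)=\delta_x(z)+\alpha(z)$ and $(\alpha+\beta)(z)=\alpha(z)+\beta(z)$, we obtain

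$$
\begin{aligned}
Z_z(\mathsf{case}(x,A,B)) &= \delta_x(z)\,w_x Z(A)+w_x Z_z(A)+Z_z(B),\\
Z_z(\mathsf{factor}(A,B)) &= Z(B)\,Z_z(A)+Z(A)\,Z_z(B).
\end{aligned}
\tag{4}
$$

For each open node $N$, multiply its equation in (4) by $O(N)$, and add the results. On the right, collect the terms in $Z_z(C)$ for each node $C$. They vanish if $C$ is closed, and there are none if $C=D$. For every other $C$, all parents are open, so the collected coefficient is the right side of (2), which is $O(C)$. Hence

$$\sum_{N\text{ open}} O(N)Z_z(N)\;=\sum_{N=\mathsf{case}(z,A,B)} O(N)\,w_z Z(A)\;+\sum_{C\text{ open},\ C\ne D} O(C)Z_z(C).$$

Subtracting the last sum from both sides leaves $O(D)Z_z(D)=Z_z(D)$ on the left. This is (3). ∎

**Running Time.** The algorithm evaluates (1) with children before parents, then (2) with parents before children, and finally (3) for all variables in $V(D)$. Equations (4) appear only in the proof. Each node requires at most one instance of (1), contributes at most two terms to all the sums (2) together, and contributes at most one term to all the sums (3) together. With unit-cost arithmetic, as in [11], all the marginals are therefore obtained in $O(|D|)$ time.

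## 5 Conclusions

We have proved the inside-outside theorem for arbitrary CFD models, including the linear running time, by taking one linear combination of local equations. Shared subexpressions are handled by collecting like terms. Nodes with empty feasible sets need no separate treatment, since the proof of (3) never divides. The descriptions of outside values by contexts and by derivatives remain informative, but the correctness of the algorithm depends on neither.

## References

[1] K. Asai. From derivatives to exact sequence substitution effects in dynamic programming for biological sequence analysis. arXiv:2607.09872, 2026.

[2] A. Azuma, M. Shimbo, and Y. Matsumoto. An algebraic formalization of forward and forward-backward algorithms. arXiv:1702.06941, 2017.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

[4] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3):280–305, 2003.

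[5] J. Eisner. Parameter estimation for probabilistic finite-state transducers. In *Proceedings of ACL*, 2002.

[6] J. Eisner. Inside-outside and forward-backward algorithms are just backprop (tutorial paper). In *Proceedings of the Workshop on Structured Prediction for NLP*, pages 1–17, 2016.

[7] J. Goodman. Semiring parsing. *Computational Linguistics*, 25(4), 1999.

[8] M. Krishan Lal. Backpropagation from KL projections: Differential and exact I-projection correspondences. arXiv:2512.24335, version of March 2026.

[9] Y. LeCun. A theoretical framework for back-propagation. In *Proceedings of the 1988 Connectionist Models Summer School*, 1988.

[10] Z. Li and J. Eisner. First- and second-order expectation semirings with applications to minimum-risk training on translation forests. In *Proceedings of EMNLP*, 2009.

[11] D. McAllester, M. Collins, and F. Pereira. Case-factor diagrams for structured probabilistic modeling. In *Proceedings of UAI*, pages 382–391, 2004. arXiv:1207.4135.

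## Appendix: Comparison with the Differential Proof

Nothing in this appendix is needed for Theorem 1. Written out for CFDs, the differential argument of [4, 6] has five steps.

1. Sum over the lists of Section 3 to obtain (1), and regard (1) as a circuit computing $Z(D)$ as a polynomial in the weights.
2. Check on monomials that $Z_z(D)=w_z\,\partial Z(D)/\partial w_z$.
3. Define $\partial Z(D)/\partial Z(N)$. Since $Z(N)$ is not an independent variable, this requires a modified circuit in which the value at $N$ can be perturbed.
4. Use the multivariate chain rule to show that these derivatives satisfy (2), and conclude by induction from the root that they are the outside values.
5. Apply the chain rule again, over the gates that read $w_z$, to obtain (3).

Steps 3 to 5 are the correctness proof of reverse-mode differentiation, which a citation of backpropagation leaves implicit. In our proof, deriving (4) is a summation of the same kind as step 1 and takes its place; equations (1) are used only for the running time. Steps 2 to 5 are replaced by the single cancellation.

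One can shorten the differential argument by justifying reverse mode with multipliers, as in [9]. One then derives (1), differentiates it, performs the cancellation, and uses step 2 to translate back to sums over assignments. But applying $w_z\,\partial/\partial w_z$ to (1) gives exactly (4). That version is thus our proof with a detour through derivatives, which is removed by reading (4) directly from the feasible sets.
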